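\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fc}{\mathfrak{c}}

\title{A Telescoping Proof of the GHOST Central Limit Theorem\\
for Linear Spectral Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

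\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the central limit theorem of Yin and Zhou for linear
spectral statistics of sample covariance matrices in the GHOST class. We insert
the observations one at a time into the deterministic equivalent and follow the
log determinant. One Taylor expansion then yields the mean, the covariance and
asymptotic normality.

The original statement needs two repairs. An exponent in its covariance formula
must be changed, and the restriction to a fourth order kernel of classical
size, made there only in a remark, must become a hypothesis. We show by examples
that the statement is false without either repair. The proof also covers larger
kernels under a quantitative condition.
\end{abstract}

\section{Introduction}

Many tests of covariance structure in high dimension are calibrated through the
fluctuations of linear spectral statistics (LSS). For independent component
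models, these fluctuations were shown to be Gaussian by \citet{BS04}; other
proofs and extensions are given in \citet{LP09}, \citet{Sh11} and \citet{NY16}.
\citet{GLPP} allowed dependent coordinates for a class of isotropic vectors with
unconditional laws. \citet{YZ} formulated general conditions on quadratic forms,
defining what they call the GHOST class. Their main result, Theorem~3.2, is a
central limit theorem in which the law of the observations enters only through
the covariance matrix and a fourth order kernel $\Gamma_n$. We refer throughout
to the May 2026 version of that paper.

Their proof follows the Bai--Silverstein method, which is outlined for the
general class and carried out for a block model. The centered resolvent trace
requires a martingale limit theorem and a tightness argument. Its expectation
requires a separate expansion of the fixed point equation. The Gaussian part of
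the covariance and an estimate for bilinear forms of the resolvent are taken
from earlier work, and moment bounds are carried along the contour up to the
real axis.

Our first contribution is a proof that keeps only the martingale limit theorem
from this list. The resolvent of the sample covariance matrix $S$ has a
deterministic equivalent $(b\Sigma-z)^{-1}$, with $b=b(z)$ scalar. We pass from
$b\Sigma-z$ to $S-z$ in $n$ steps, each of which exchanges $b\Sigma/n$ for one
rank one summand of $S$. The first order drift of the log determinant cancels at
every step. The remaining linear term is a martingale difference, and the
quadratic term gives the mean. One Gronwall estimate controls the errors, and
the Gaussian part of the covariance comes from the equation $y'=y^2$. Near the
real axis we use only subharmonicity.

Our second contribution concerns the range of validity. The GHOST conditions
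permit $\Gamma_n$ to be of any order $o(n^{3/2})$. Remark~3.1 of \citet{YZ} sets
aside kernels above the classical order $n$, but no hypothesis excludes them,
and we show that the theorem can fail for such kernels. We prove it for every
GHOST sequence with $\Gamma_n=O(n)$. More generally, when the approximants are
of classical size, it suffices that the fourth cumulant tensor have Frobenius
norm $o(n)$. This condition is also necessary for the variance formula.

Several ingredients have precedents. Adding rank one terms one at a time goes
back to \citet{MP67}. The closest construction known to us is the martingale
interpolation between $S$ and a multiple of $\Sigma$ used by \citet{CM24} for
first order approximations in ridge regression. Expanding a log determinant one
vector at a time is Girko's method of perpendiculars; see \citet{NV14} and
\citet{BPZ15}. Formulas such as \eqref{eq:shannon} appear in \citet{HLN07}, and
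Lemma~\ref{lem:loglog} is a case of Levinson's $\log\log$ theorem, proved in the
manner of \citet{Do57}. Two general theorems are quoted: the martingale central
limit theorem and the noncommutative little Grothendieck inequality. From random
matrix theory, the proofs of the theorems use only the deterministic facts
recalled in Section~\ref{sec:det}.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:main} states the
results and the boundary examples. The central limit theorem is proved in
Section~\ref{sec:proof}, and Section~\ref{sec:ghost} verifies its hypothesis in
the GHOST class. Section~\ref{sec:tech} contains technical lemmas. The examples
are worked out in Section~\ref{sec:examples}, on which the proofs do not depend.

\section{General model and assumptions}\label{sec:model}

\subsection{Model description}

Let $r_1,\dots,r_n$ be random vectors in $\mathbb R^p$ with finite fourth moments
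and covariance matrix $\Sigma$, and let $S=n^{-1}\sum_k r_kr_k^\top$. Dependence
on $n$ is often suppressed. We write $F^A$ for the empirical spectral
distribution of $A$, and $\|A\|$, $\|A\|_F$ for its operator and Frobenius norms.
With $r=r_1=(r^{(1)},\dots,r^{(p)})^\top$, put
\begin{gather*}
\kappa_{ijkl}=\E\, r^{(i)}r^{(j)}r^{(k)}r^{(l)}
-\Sigma_{ij}\Sigma_{kl}-\Sigma_{ik}\Sigma_{jl}-\Sigma_{il}\Sigma_{jk},
\qquad \|\kappa\|_F^2=\sum\kappa_{ijkl}^2,\\
Q(A)=r^\top Ar-\tr A\Sigma,\qquad
\Gamma_n(A,B)=\sum A_{ij}B_{kl}\kappa_{ijkl}.
\end{gather*}
For complex symmetric $A$ and $B$, the definition of $\kappa$ says that
\begin{equation}\label{eq:cov}
\E\,Q(A)Q(B)=2\tr A\Sigma B\Sigma+\Gamma_n(A,B).
\end{equation}

\subsection{The GHOST conditions}

The GHOST class is defined by six conditions, numbered as in \citet{YZ}.

\begin{condition}\label{c1}
The $r_k$ are i.i.d.\ and centered.
\end{condition}

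\begin{condition}\label{c2}
$\|\Sigma\|$ is bounded, and $H_n=F^\Sigma$ has a nondegenerate weak limit.
\end{condition}

\begin{condition}\label{c3}
$c_n=p/n\to c\in(0,\infty)$.
\end{condition}

\begin{condition}\label{c4}
For random complex matrices $A_n,B_n$ with uniformly bounded norms,
\[
\E|\Gamma_n(A_n,B_n)|=o\big(p^{3/2}\|A_n\|_{\rm bil}\big),\qquad
\|A\|_{\rm bil}=\sup_{v,w}\E|v^\top Aw|,
\]
where $v,w$ range over deterministic real unit vectors.
\end{condition}

\begin{condition}\label{c5}
For each integer $q\ge2$ there are $C_q$ and $\Delta_n\downarrow0$ such that, for
deterministic real $A$,
\[
\E|Q(A)|^q\le C_q\big(\Delta_n n\|\Sigma^{1/2}A\Sigma^{1/2}\|\big)^{q-2}\,\E Q(A)^2 .
\]
\end{condition}

\begin{condition}\label{c6}
Let $\cI_\delta$ be the closed $\delta$-neighborhood in $\mathbb R$ of
\[
\cI=\big[\liminf_n\lambda_{\min}(\Sigma)\,1_{\{c<1\}}(1-\sqrt c)^2,\
\limsup_n\lambda_{\max}(\Sigma)(1+\sqrt c)^2\big].
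\]
For all $\delta,L>0$, $\Pr(\operatorname{spec}S\not\subset\cI_\delta)\le n^{-L}$
when $n$ is large.
\end{condition}

Since \citet{YZ} apply their theorem to $\Sigma=I$, we read ``nondegenerate'' as
``not concentrated at zero''. Our proofs use only the norm bound in
Condition~\ref{c2} and the case $q=4$ of Condition~\ref{c5}.

\section{Main results}\label{sec:main}

\subsection{The deterministic equivalent}\label{sec:det}

Let $F^{c_n,H_n}$ be the Mar\v cenko--Pastur law with parameters $(c_n,H_n)$. We
use the following standard facts \citep{BS04,BS10}. For each $\delta>0$, this law
is supported in $\cI_\delta$ when $n$ is large. The measure
$(1-c_n)\delta_0+c_nF^{c_n,H_n}$ is a probability measure on $[0,\infty)$, and
its Stieltjes transform $u=u(z)$ satisfies
\begin{equation}\label{eq:mp}
z=-\frac1u+\frac1n\tr\Sigma\bH^{-1}(z),\qquad \bH(z)=I+u(z)\Sigma .
\end{equation}
In \citet{YZ}, $u$ is denoted by $\underline m_n^0$. Set
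\[
a(z,w)=c_n\int\frac{u(z)u(w)t^2}{(1+u(z)t)(1+u(w)t)}\,dH_n(t).
\]

\subsection{LSS fluctuation theorems}

A test function is a function analytic near $\cI$ and real on the real axis.
Complex valued analytic functions are linear combinations of two such functions.
Define
\[
L_n(f)=p\int f\,d\big(F^S-F^{c_n,H_n}\big)
\]
and the approximants
\begin{align}
\cM_n(f)&=-\frac1{2\pi i}\oint f(z)\,u^3\bigg[
\frac{c_n\int t^2(1+ut)^{-3}dH_n(t)}{(1-a(z,z))^2}
+\frac{\Gamma_n(\bH^{-1}(z),\bH^{-2}(z))}{n(1-a(z,z))}\bigg]dz,\label{eq:M}\\
\cV_n(f,g)&=-\frac1{4\pi^2}\oint\!\!\oint f(z)g(w)\bigg[
\frac{2u'(z)u'(w)}{(u(z)-u(w))^2}-\frac2{(z-w)^2}\notag\\
&\hspace{4.2cm}+\frac{u'(z)u'(w)}n\,\Gamma_n\big(\bH^{-2}(z),\bH^{-2}(w)\big)
\bigg]dz\,dw.\label{eq:V}
\end{align}
The contours are disjoint and positively oriented, and they enclose $\cI$. Given
test functions $f_1,\dots,f_s$, write $\mathbf L_n=(L_n(f_j))_j$,
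$\mu_n=(\cM_n(f_j))_j$ and $\Omega_n=(\cV_n(f_j,f_k))_{j,k}$.

\begin{thm}\label{thm:ghost}
Assume Conditions~\ref{c1}--\ref{c6}, and let the kernel be of classical size:
\begin{equation}\label{eq:classical}
|\Gamma_n(A,B)|\le Cn\|A\|\|B\|\qquad\text{for all }A,B.
\end{equation}
Then $\mu_n$ and $\Omega_n$ are bounded, and for every $t\in\mathbb R^s$,
\[
\E\exp(it^\top\mathbf L_n)-\exp\big(it^\top\mu_n-\tfrac12t^\top\Omega_nt\big)\to0 .
\]
Hence $\mathbf L_n\Rightarrow N(\mu,\Omega)$ along every subsequence with
$\mu_n\to\mu$ and $\Omega_n\to\Omega$.
\end{thm}

\begin{remark}[Relation to the original statement]\label{rem:repair}
This is Theorem~3.2 of \citet{YZ} with two changes. First, their covariance has
$\bH^{-1}$ where \eqref{eq:V} has $\bH^{-2}$. The correct exponent comes from
$(u\bH^{-1})'=u'\bH^{-2}$. For independent signs with $p=n$, the variance of
$\tr S^2$ tends to $4$, as \eqref{eq:V} predicts, whereas the formula with
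$\bH^{-1}$ gives $18$; see Section~\ref{sec:examples}. Second, we have made
\eqref{eq:classical} a hypothesis. Without it the statement is false for either
exponent, by Proposition~\ref{prop:examples}(b).
\end{remark}

We obtain Theorem~\ref{thm:ghost} from a criterion that uses neither
Condition~\ref{c4} nor \eqref{eq:classical}. Put
\[
\lambda_n=(1+\|\kappa\|_F)/n,
\]
and let $\omega_n\ge1$ be any sequence such that
$\Gamma_n(\bH^{-1}(z),\bH^{-1}(\bar z))=O(n\omega_n)$ uniformly on compact subsets
of $\mathbb C\setminus(\cI\cup\{0\})$. Thus $\omega_n$ measures the kernel only in
the directions that occur in the approximants.

\begin{thm}\label{thm:general}
Assume Conditions~\ref{c1}--\ref{c3}, \ref{c5} and \ref{c6}, and suppose that
\begin{equation}\label{eq:small}
\omega_n(\Delta_n^2+\lambda_n)\to0 .
\end{equation}
Then $\mu_n$ and $\Omega_n$ are $O(\omega_n)$, and for every $t\in\mathbb R^s$,
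\[
\E\exp\Big(\frac{it^\top(\mathbf L_n-\mu_n)}{\sqrt{\omega_n}}\Big)
-\exp\Big(-\frac{t^\top\Omega_nt}{2\omega_n}\Big)\to0 .
\]
\end{thm}

\begin{proposition}\label{prop:frob}
Under the hypotheses of Theorem~\ref{thm:ghost}, one can take $\omega_n=1$, and
$\lambda_n\to0$.
\end{proposition}

Together these two results give Theorem~\ref{thm:ghost}.

\subsection{Boundary examples}

Part (a) below shows that the factor $n$ in \eqref{eq:classical} cannot be
enlarged by any factor tending to infinity. Part (b) shows that bounded
approximants are not enough. Part (c) shows that, for $\omega_n=1$,
Theorem~\ref{thm:general} covers every GHOST sequence for which $\cV_n$ correctly
approximates the variance of $\tr S^2$.

\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item[(a)] Let $h_n\uparrow\infty$ with $1\le h_n\le n^{1/10}$. There are a GHOST
sequence with $|\Gamma_n(A,B)|\le Ch_n^4n\|A\|\|B\|$ and a cubic polynomial $f$
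such that $\cM_n(f)$ and $\cV_n(f,f)$ do not depend on $n$, while
$L_n(f)/h_n^3\to1$ in probability.
\item[(b)] There is a GHOST sequence with $\omega_n=1$, whose approximants are
bounded for all test functions and for either exponent in \eqref{eq:V}, such that
$L_n(x^4)\to\infty$ in probability.
\item[(c)] Under Conditions~\ref{c1}--\ref{c3} and \ref{c5}, with $\omega_n=1$,
\[
\Var L_n(x^2)=\cV_n(x^2,x^2)+(2+o(1))\|\kappa\|_F^2/n^2+o(1).
\]
\end{enumerate}
\end{proposition}

\section{Proof of Theorem~\ref{thm:general}}\label{sec:proof}

By linearity it suffices to treat one function $f$ and $t=1$. Fix a rectangle
$\cC$ that is symmetric about $\mathbb R$, encloses $\cI$ and does not pass
through $0$, such that $f$ is analytic on and inside it. Choose $\delta>0$ and a
bounded symmetric open set $U\supset\cC$ whose closure misses
$\cI_\delta\cup\{0\}$. We take $n$ so large that $F^{c_n,H_n}$ is supported in
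$\cI_\delta$ and the left side of \eqref{eq:small} is at most $1$. We drop the
index from $\omega_n,\lambda_n,\Delta_n$. Constants $C$ do not depend on $n$, $k$
or $z\in U$. For Theorem~\ref{thm:ghost} alone, the reader may set $\omega=1$.

\subsection{Preliminary relations}

Put
\[
b=-zu,\qquad T=(b\Sigma-z)^{-1}=-z^{-1}\bH^{-1},\qquad \tau=n^{-1}\tr\Sigma T .
\]
By \eqref{eq:mp}, $b(1+\tau)=1$ and $p^{-1}\tr T$ is the Stieltjes transform of
$F^{c_n,H_n}$. Since $u$ is the transform of a probability measure on
$[0,\infty)$, we have $\Im u>0$ and $\Im b\le0$ on $\mathbb C^+$, and $b\to1$ as
$z\to i\infty$. Also $b$ is bounded on $U$. Note that
$a(z,w)=b(z)b(w)n^{-1}\tr\Sigma T(z)\Sigma T(w)$, and define
\begin{gather*}
\gamma(z,w)=b(z)b(w)\,n^{-1}\Gamma_n(T(z),T(w)),\\
\fm(z)=\tfrac12\log(1-a(z,z))-\tfrac12\gamma(z,z),\qquad
\fc(z,w)=-2\log(1-a(z,w))+\gamma(z,w).
\end{gather*}
All logarithms are principal.

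\begin{lemma}\label{lem:det}
The matrix $T$ is analytic off $\cI_\delta$, with
$\|T(z)\|\le1/\operatorname{dist}(z,\cI_\delta)$. We have $|a|\le1-1/C$ on
$\bar U\times\bar U$, and
\begin{equation}\label{eq:kernels}
\cM_n(f)=-\frac1{2\pi i}\oint_\cC f'\fm\,dz,\qquad
\cV_n(f,f)=-\frac1{4\pi^2}\oint_\cC\oint_\cC f'(z)f'(w)\fc(z,w)\,dz\,dw .
\end{equation}
\end{lemma}

\begin{proof}
For an eigenvalue $t$ of $\Sigma$, the function $g=(bt-z)^{-1}$ maps
$\mathbb C^+$ into itself, and $zg\to-1$ at $i\infty$. It is therefore the
Stieltjes transform of a probability measure. These $p$ measures have average
$F^{c_n,H_n}$, so each is supported in $\cI_\delta$. This proves the first claim.

On $U\cap\mathbb C^+$ we now have $\Im g\le C\Im z$ and $|g|\ge1/C$. Multiply the
identity $\Im g=(\Im z+t|b|^2\Im\tau)|g|^2$ by $t/n$ and sum over the
eigenvalues. This gives
\[
(1-a(z,\bar z))\,\Im\tau=\frac{\Im z}n\sum t|g|^2\ge\frac{\Im\tau}C .
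\]
The bound on $a$ follows from $|a(z,w)|^2\le a(z,\bar z)a(w,\bar w)$ and
continuity.

Subtracting \eqref{eq:mp} at two points gives
\[
1-a(z,w)=\frac{(z-w)u(z)u(w)}{u(z)-u(w)},\qquad u'=\frac{u^2}{1-a(z,z)} .
\]
Moreover $bT=u\bH^{-1}$ has derivative $u'\bH^{-2}$. Hence the factors multiplying
the test functions in \eqref{eq:M} and \eqref{eq:V} are $-\fm'$ and
$\partial_z\partial_w\fc$. Integration by parts gives \eqref{eq:kernels}.
\end{proof}

Regard $\kappa$ as a real symmetric operator on $p\times p$ matrices, so that
$\langle\kappa A,A\rangle=\Gamma_n(A,\bar A)$, and let $|\kappa|$ be its operator
absolute value. Let $\cK\succeq0$ be the covariance operator of $rr^\top$. The
difference $\cK-\kappa$ is the map $A\mapsto\Sigma(A+A^\top)\Sigma$, which has
operator norm $O(1)$ and Frobenius norm $O(n)$. Therefore
\[
\|\cK\|\le Cn\lambda,\qquad \|\cK\|_F\le Cn,\qquad
\cK\preceq|\kappa|+C,\qquad |\kappa|\preceq\kappa+C .
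\]
We measure errors in the Hilbert seminorms
\[
\|A\|_\kappa^2=n^{-1}\langle|\kappa|A,A\rangle,\qquad
[A]^2=\|A\|_\kappa^2+n^{-1}|\tr\Sigma A|^2 .
\]
We have $[A]^2\le C\|A\|_F^2$ in general, and $[A]^2\le C\lambda\|A\|_F^2$ when
$A$ has rank one. Also
\begin{equation}\label{eq:CS}
|\Gamma_n(A,B)|\le n\|A\|_\kappa\|B\|_\kappa,\qquad
\|T(z)\|_\kappa^2\le C\omega\quad(z\in U).
\end{equation}
In particular $\fm$ and $\fc$ are $O(\omega)$, and hence so are the approximants.

Write $x_k=r_k/\sqrt n$ and $Z_k=x_kx_k^\top-\Sigma/n$. The covariance operator of
$Z_k$ is $n^{-2}\cK$. Thus, for deterministic complex $A$,
\begin{gather}
n\E|\tr AZ_k|^2\le\min\big\{C\lambda\|A\|_F^2,\ \|A\|_\kappa^2+C\|A\|^2\big\},
\label{eq:second}\\
\E|\tr AZ_k|^4\le C\Delta^2\|A\|^2\,\E|\tr AZ_k|^2 .\label{eq:fourth}
\end{gather}
The last line is Condition~\ref{c5} for the real and imaginary parts of $A$.

\subsection{The interpolation}

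Let $z\in U$ and $\eta=|\Im z|>0$. Until Section~\ref{sec:contour}, the symbols
$\lesssim$ and $O(\cdot)$ hide factors $C\eta^{-C}$, and $O(\cdot)$ refers to the
operator norm for matrices. We write $C_\eta$ for any factor of the form
$\exp(C\eta^{-C})$. Let $\E_k$ be expectation given $r_1,\dots,r_k$. Define
\[
G_k=\Big(\sum_{j\le k}x_jx_j^\top+\frac{n-k}n\,b\Sigma-z\Big)^{-1},\qquad
R_k=\Big(\sum_{j<k}x_jx_j^\top+\frac{n-k}n\,b\Sigma-z\Big)^{-1}.
\]
Then $G_0=T$ and $G_n=(S-z)^{-1}$. The matrix $R_k$ depends only on
$r_1,\dots,r_{k-1}$, and
\begin{equation}\label{eq:step}
G_k^{-1}=R_k^{-1}+x_kx_k^\top,\qquad G_{k-1}^{-1}=R_k^{-1}+b\Sigma/n .
\end{equation}
Put $\beta_k=(1+x_k^\top R_kx_k)^{-1}$ and
\[
\varepsilon_k=\tr R_kZ_k,\qquad d_k=n^{-1}\tr\Sigma(R_k-T),\qquad
e_k=\varepsilon_k+d_k=x_k^\top R_kx_k-\tau .
\]
Since $1/\beta_k-1/b=e_k$,
\begin{equation}\label{eq:beta}
b-\beta_k=b\beta_ke_k=b^2e_k-b^2\beta_ke_k^2 .
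\end{equation}

Replacing $z$ by $\bar z$ conjugates all these quantities, so in estimates we may
assume $\Im z>0$. A matrix $M=N+tb\Sigma-z$, with $N\succeq0$ real and $t\ge0$,
satisfies $\Im M\preceq-\eta$ and $\Im(M/z)\preceq0$. Hence $R=M^{-1}$ satisfies
$\Im(zR)\succeq0$ and, for real $x$,
\begin{equation}\label{eq:apriori}
\|R\|\le1/\eta,\qquad \Im\,x^\top Rx\ge\eta\|Rx\|^2,\qquad
\Im\big(z(1+x^\top Rx)\big)\ge\eta .
\end{equation}
Likewise $\Im(z(1+\tau))\ge\eta$. In particular $|\beta_k|\lesssim1$ and
$|\beta_k|\|R_kx_k\|^2\lesssim1$. By \eqref{eq:step},
\begin{equation}\label{eq:increment}
D_k:=G_k-G_{k-1}=\frac bnR_k\Sigma G_{k-1}-\beta_kR_kx_kx_k^\top R_k
=X_k+Y_k+O(n^{-2}),
\end{equation}
where we used $R_k-G_{k-1}=O(n^{-1})$ and put
\[
X_k=-bR_kZ_kR_k,\qquad Y_k=(b-\beta_k)R_kx_kx_k^\top R_k .
\]

\begin{lemma}\label{lem:gronwall}
For $1\le k\le n$,
\[
\E[R_k-T]^2\le C_\eta\lambda\omega,\qquad
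n\E|d_k|^2\le C_\eta\lambda\omega,\qquad
n\E|\varepsilon_k|^2\le C_\eta\omega .
\]
\end{lemma}

\begin{proof}
Let $\psi_k=[R_k-T]^2$ and $\sigma_k^2=\E_{k-1}|\varepsilon_k|^2$. By
\eqref{eq:CS}, \eqref{eq:second} and \eqref{eq:apriori},
\[
|d_k|\lesssim1,\qquad \sigma_k^2\lesssim\lambda,\qquad
n|d_k|^2\le\psi_k,\qquad n\sigma_k^2\lesssim\omega+\psi_k .
\]
It therefore suffices to bound $\E\psi_k$. Set
$\theta_k^2=|d_k|^2+\lambda\sigma_k^2\lesssim(\lambda\omega+\psi_k)/n$.

The $X_k$ are martingale differences. The conditional covariance operator of
$X_k$ has Frobenius norm $\lesssim n^{-2}\|\cK\|_F\lesssim1/n$. Pairing it with
$|\kappa|/n$ gives $\E_{k-1}\|X_k\|_\kappa^2\lesssim\lambda/n$ by the
Cauchy--Schwarz inequality. Also $\E_{k-1}|\tr\Sigma X_k|^2\lesssim\lambda$ by
\eqref{eq:second}. Thus $\E_{k-1}[X_k]^2\lesssim\lambda/n$.

The matrix $Y_k$ has rank at most one, and $\|Y_k\|_F\lesssim|e_k|$ by
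\eqref{eq:beta}. Thus $\E_{k-1}[Y_k]^2\lesssim\theta_k^2$. To bound its
conditional mean, write $x_kx_k^\top=\Sigma/n+Z_k$. By \eqref{eq:beta} and
\eqref{eq:second},
\begin{gather*}
|\E_{k-1}(b-\beta_k)|\lesssim|d_k|+|d_k|^2+\sigma_k^2\lesssim\theta_k,\\
\|\E_{k-1}(b-\beta_k)Z_k\|_F
=\sup_{\|A\|_F=1}|\E_{k-1}(b-\beta_k)\tr AZ_k|
\lesssim(|d_k|+\sigma_k)\sqrt{\lambda/n}.
\end{gather*}
Since $\|\Sigma/n\|_F\le Cn^{-1/2}$, we obtain
\begin{equation}\label{eq:drift}
\|\E_{k-1}Y_k\|_F\lesssim\theta_k/\sqrt n .
\end{equation}

Now $R_k-T=\sum_{j<k}(X_j+Y_j)+O(n^{-1})$. Martingale differences are orthogonal
for the seminorm $[\,\cdot\,]$, so
\[
\E\psi_k\lesssim\frac1n+\sum_{j<k}
\E\big([X_j]^2+[Y_j]^2+n\|\E_{j-1}Y_j\|_F^2\big)
\lesssim\lambda\omega+\frac1n\sum_{j<k}\E\psi_j .
\]
Gronwall's inequality completes the proof.
\end{proof}

\subsection{Conditional covariance}

Fix nonreal $z,w\in U$. A tilde denotes evaluation at $w$, and now
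$\eta=\min(|\Im z|,|\Im w|)$. Put
\[
\Phi(A,B)=b\tilde b\,n^{-1}\tr\Sigma A\Sigma B,\qquad
a_k=a_k(z,w)=\Phi(G_k,\tilde G_k).
\]
Then $a_0=a(z,w)$ and $|a_k|\lesssim1$. Call an error \emph{negligible} if its
$L^1$ norm is at most $C_\eta\sqrt\omega$ and is $o(\sqrt\omega)$ for fixed $z,w$.
We write $\approx$ for equality up to a negligible error. By \eqref{eq:small}, any
error of $L^1$ norm at most $C_\eta\omega(\Delta+\sqrt\lambda)$ is negligible.

\begin{lemma}\label{lem:cov}
We have
\[
\frac1n\sum_{k=1}^na_{k-1}\approx-\log(1-a(z,w)),\qquad
b\tilde b\sum_{k=1}^n\E_{k-1}\varepsilon_k\tilde\varepsilon_k\approx\fc(z,w).
\]
\end{lemma}

\begin{proof}
Here $o(1)$ is meant in $L^1$, uniformly in $k$. Expand
\[
a_k-a_{k-1}=\Phi(D_k,\tilde G_{k-1})+\Phi(G_{k-1},\tilde D_k)+\Phi(D_k,\tilde D_k).
\]
By \eqref{eq:increment}, $D_k$ has trace norm $O(1)$, so the first term is
$O(1/n)$. By \eqref{eq:drift}, its conditional mean is $O(\theta_k/n+n^{-2})$, and
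$\theta_k=o(1)$ by Lemma~\ref{lem:gronwall}. Its partial sums therefore consist of
a martingale with variance $O(1/n)$ and a drift that is $o(1)$. The same holds for
the second term. For the third,
\[
n\Phi(D_k,\tilde D_k)
=b\tilde b\beta_k\tilde\beta_k\big(x_k^\top R_k\Sigma\tilde R_kx_k\big)^2+O(1/n)
=a_{k-1}^2+o(1).
\]
Indeed, $\beta_k-b$ and $\tilde\beta_k-\tilde b$ are bounded and $o(1)$, and the
quadratic form has conditional mean $n^{-1}\tr\Sigma R_k\Sigma\tilde R_k$ and
conditional variance $O(\lambda)$. Hence
\[
a_k=a_0+\frac1n\sum_{j=0}^{k-1}a_j^2+o(1).
\]
The function $y(t)=a_0/(1-ta_0)$ solves $y'=y^2$ and is bounded on $[0,1]$ by
Lemma~\ref{lem:det}. Since the $a_k$ are also bounded, Gronwall's inequality gives
$a_k=y(k/n)+o(1)$. The first claim follows from $\int_0^1y=-\log(1-a_0)$.

By \eqref{eq:cov},
\[
b\tilde b\,\E_{k-1}\varepsilon_k\tilde\varepsilon_k
=\frac2na_{k-1}+\frac{b\tilde b}{n^2}\Gamma_n(R_k,\tilde R_k)+O(n^{-2}).
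\]
By \eqref{eq:CS} and Lemma~\ref{lem:gronwall},
$\E|\Gamma_n(R_k,\tilde R_k)-\Gamma_n(T,\tilde T)|\le C_\eta n\omega\sqrt\lambda$.
Summing over $k$ proves the second claim.
\end{proof}

\subsection{Martingale decomposition and centering}

For nonreal $z$, let $\Lambda(z)=p\int\log(x-z)\,d(F^S-F^{c_n,H_n})(x)$.

\begin{lemma}\label{lem:telescope}
For nonreal $z\in U$, we have $\Lambda(z)\approx\fm(z)+b\sum_k\varepsilon_k$.
\end{lemma}

\begin{proof}
Let $\Im z>0$. On the convex set $\{\Im M\prec0\}$, the function
$\ell(M)=\tr\log M$ is analytic, with differential $\tr M^{-1}dM$. We have
\begin{equation}\label{eq:shannon}
p\int\log(x-z)\,dF^{c_n,H_n}(x)=\ell(T^{-1})+n\log(1+\tau)-nb\tau .
\end{equation}
Indeed, both sides have derivative $-\tr T$ because $b(1+\tau)=1$, and their
difference vanishes at $i\infty$. Consequently
\[
\Lambda(z)=\sum_{k=1}^n\big\{\ell(G_k^{-1})-\ell(G_{k-1}^{-1})-\log(1+\tau)+b\tau\big\}.
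\]
By \eqref{eq:step} and Taylor's formula,
\begin{align*}
\ell(G_k^{-1})-\ell(R_k^{-1})&=\log(1+\tau+e_k)
=\log(1+\tau)+b(\varepsilon_k+d_k)-\tfrac12b^2e_k^2+O(|e_k|^3),\\
\ell(G_{k-1}^{-1})-\ell(R_k^{-1})&=b(\tau+d_k)-\tfrac1{2n}a_{k-1}(z,z)+O(n^{-2}).
\end{align*}
The remainders are justified by \eqref{eq:apriori}. In the first line, the segment
from $1+\tau$ to $1+\tau+e_k$ lies in $\mathbb C^+\cup\{1\}$, at distance at least
$\eta/|z|$ from $0$. In the second, the inverses along the segment have norm at
most $1/\eta$. On subtracting, the terms $bd_k$ cancel:
\begin{equation}\label{eq:key}
\Lambda(z)=b\sum_k\varepsilon_k-\frac{b^2}2\sum_ke_k^2
+\frac1{2n}\sum_ka_{k-1}(z,z)+O\Big(\sum_k|e_k|^3+\frac1n\Big).
\end{equation}
Lemma~\ref{lem:gronwall}, \eqref{eq:fourth} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:lyap}
\begin{gathered}
\sum_k\E|\varepsilon_k|^4\le C_\eta\Delta^2\omega,\qquad
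\sum_k\E|e_k|^3\le C_\eta(\Delta+\lambda)\omega,\\
\sum_k\E|e_k^2-\varepsilon_k^2|\le C_\eta\sqrt\lambda\,\omega .
\end{gathered}
\end{equation}
Thus the remainder in \eqref{eq:key} is negligible, and so is the martingale
$\sum_k(\varepsilon_k^2-\E_{k-1}\varepsilon_k^2)$. By Lemma~\ref{lem:cov}, the two
middle terms of \eqref{eq:key} together are
$\approx-\frac12\fc(z,z)-\frac12\log(1-a(z,z))=\fm(z)$.
\end{proof}

\subsection{Contour truncation and completion of the proof}\label{sec:contour}

Let $\cE=\{\operatorname{spec}S\subset\cI_\delta\}$, so that $\Pr(\cE)\to1$. The
measure $F^S-F^{c_n,H_n}$ has total mass zero, so on $\cE$ the jumps of the
logarithm cancel and $\Lambda$ is analytic off $\cI_\delta$. On this event,
Cauchy's formula, integration by parts and \eqref{eq:kernels} give
\begin{equation}\label{eq:cauchy}
L_n(f)-\cM_n(f)=-\frac1{2\pi i}\oint_\cC f'(z)\big(\Lambda(z)-\fm(z)\big)\,dz .
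\end{equation}
For any random variable $\xi$ with $|\xi|\le1$, the function
$F(z)=\omega^{-1/2}\E\,\xi1_\cE(\Lambda(z)-\fm(z))$ is analytic near $\bar U$.
Lemmas~\ref{lem:gronwall} and \ref{lem:telescope} give
$|F(z)|\le\exp(C|\Im z|^{-C})$ on $U$. By Lemma~\ref{lem:loglog}, $|F|\le C$ on
$\cC$, uniformly in $n$ and $\xi$. Taking the supremum over $\xi$ yields
\begin{equation}\label{eq:uniform}
\sup_{z\in\cC}\E\,1_\cE|\Lambda(z)-\fm(z)|\le C\sqrt\omega .
\end{equation}

Fix a small $\eta>0$, let $\cC_\eta=\cC\cap\{|\Im z|\ge\eta\}$, and put
\[
N_k=-\frac1{2\pi i\sqrt\omega}\int_{\cC_\eta}f'b\,\varepsilon_k\,dz,\qquad
v_{n,\eta}=-\frac1{4\pi^2\omega}\int_{\cC_\eta}\int_{\cC_\eta}
f'(z)f'(w)\fc(z,w)\,dz\,dw .
\]
The $N_k$ are martingale differences, and they are real by symmetry. By
\eqref{eq:lyap}, $\sum_k\E N_k^4\to0$. By Lemma~\ref{lem:cov} and dominated
convergence, $\sum_k\E_{k-1}N_k^2-v_{n,\eta}\to0$ in $L^1$. The sequence
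$v_{n,\eta}$ is bounded, so Lemma~\ref{lem:mclt}, applied along subsequences, gives
\[
\E\exp\Big(i\sum_kN_k\Big)-\exp(-v_{n,\eta}/2)\to0 .
\]
In \eqref{eq:cauchy}, use Lemma~\ref{lem:telescope} on $\cC_\eta$ and
\eqref{eq:uniform} on the rest of $\cC$. Together with $|\fc|\le C\omega$, this gives
\[
\E\,1_\cE\Big|\frac{L_n(f)-\cM_n(f)}{\sqrt\omega}-\sum_kN_k\Big|\le C\eta+o(1),
\qquad \Big|v_{n,\eta}-\frac{\cV_n(f,f)}\omega\Big|\le C\eta,
\]
with $C$ independent of $\eta$. Letting $n\to\infty$ and then $\eta\to0$ proves
Theorem~\ref{thm:general}. \qed

\section{Proof of Proposition~\ref{prop:frob}}\label{sec:ghost}

By the first claim of Lemma~\ref{lem:det}, $\bH^{-1}=-zT$ is locally bounded, so
\eqref{eq:classical} allows $\omega_n=1$. We would like to bound $\|\kappa\|_F$ by
applying Condition~\ref{c4} to $S-\Sigma$. The marginals of $r$ need not have
bounded fourth moments, so we first remove a small subspace.

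By \eqref{eq:classical}, $\E|Q(A)|^2\le Cn\|A\|^2$. Lemma~\ref{lem:gt}, with
$\rho$ the real part of $(\rho_1+\rho_2)/2$, gives a real matrix $\rho\succeq0$ of
trace one such that
\begin{equation}\label{eq:state}
\E Q(A)^2\le Cn\tr\rho A^2\qquad\text{for real symmetric }A .
\end{equation}
Fix $M\ge1$; constants $C$ will not depend on $M$. Let $P$ be the spectral
projection of $\rho$ for $(M/n,\infty)$, so that $\tr P\le n/M$. Let $y=(I-P)r$
have covariance $\Sigma_y$ and fourth cumulant tensor $\kappa^y$. Let $(r',y')$ be
an independent copy of $(r,y)$.

\paragraph{The large subspace.}
Put $W=(I-P)(S-\Sigma)(I-P)$. For a unit vector $v$, \eqref{eq:state} gives
$\E(v^\top Wv)^2\le CM/n$. By polarization, $\|W\|_{\rm bil}\le C\sqrt{M/n}$. Let
$\cE=\{\operatorname{spec}S\subset\cI_1\}$. Condition~\ref{c4}, applied to
$W1_\cE$, gives $\E\,1_\cE|\Gamma_n(W,W)|=o(n)$. By Condition~\ref{c5},
$\E\|W\|^4\le C+C\E\|r\|^8\le Cn^4$. Hence \eqref{eq:classical} and
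Condition~\ref{c6} show that the complement of $\cE$ contributes $o(1)$. Since
$\kappa^y=(I-P)^{\otimes4}\kappa$ is an orthogonal projection of $\kappa$,
\[
n\E\Gamma_n(W,W)=\sum\kappa_{ijkl}\operatorname{Cov}(y_iy_j,y_ky_l)
=\|\kappa^y\|_F^2+2\Gamma_n(\Sigma_y,\Sigma_y).
\]
It follows that $\|\kappa^y\|_F^2=o(n^2)$.

\paragraph{The small subspace.}
For $\|v\|\le1$, the variable $Q=Q(vv^\top)$ satisfies $\E|Q|\le C$. By
H\"older's inequality and Condition~\ref{c5},
$(\E Q^2)^3\le(\E|Q|)^2\E Q^4\le C\Delta_n^2n^2\E Q^2$. Hence
$\E(v^\top r)^4=o(n)$ uniformly in $v$. Since $\|Pr\|^2\le Cn/M+Q(P)$ and
$\E Q(P)^2\le Cn$, we obtain
\[
\sup_{\|v\|\le1}\E\|Pr\|^2(v^\top r)^2\le Cn/M+o(n),\qquad
\E\|Pr\|^4\le Cn^2/M^2+Cn .
\]
The first bound controls $\|\E A^2\|$ for $A=Pr'r'^\top P$. Applying
\eqref{eq:state} conditionally on $r'$ gives
\[
\E(r^\top Pr')^4=\E(r^\top Ar)^2\le Cn\|\E A^2\|+\E(\tr A\Sigma)^2
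\le Cn^2/M+o(n^2).
\]

\paragraph{Conclusion.}
The number $\E(r^\top r')^4$ is the squared Frobenius norm of the fourth moment
tensor. Therefore
\[
\E(r^\top r')^4=\|\kappa\|_F^2+3(\tr\Sigma^2)^2+6\tr\Sigma^4+6\Gamma_n(\Sigma,\Sigma),
\]
and the last two terms are $O(n)$. The same identity holds for $y$, and
$\tr\Sigma_y^2\le\tr\Sigma^2$. Apply Minkowski's inequality to
$r^\top r'=y^\top y'+r^\top Pr'$. With the bounded sequence
$g_n=3(\tr\Sigma^2/n)^2$, we get
\[
\big(\|\kappa\|_F^2/n^2+g_n\big)^{1/4}\le g_n^{1/4}+CM^{-1/4}+o(1).
\]
Letting $n\to\infty$ and then $M\to\infty$ gives $\|\kappa\|_F=o(n)$. This proves
Proposition~\ref{prop:frob}, and with it Theorem~\ref{thm:ghost}. \qed

\section{Technical lemmas}\label{sec:tech}

\begin{lemma}\label{lem:loglog}
Let $U\subset\mathbb C$ be bounded and open, let
$d(z)=\operatorname{dist}(z,\partial U)$, and let $q\ge1$. If $F$ is analytic near
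$\bar U$ and $\log|F(z)|\le q|\Im z|^{-q}$ on $U\setminus\mathbb R$, then
$\log|F|\le C_qd^{-q}$ on $U$, where $C_q$ depends only on $q$.
\end{lemma}

\begin{proof}
The function $\phi=\log^+|F|$ is continuous and subharmonic. Let $z_0\in U$
maximize $d^q\phi$, and define $\epsilon\in(0,1)$ by $(1-\epsilon)^{-q}=5/4$. On
the circle $|z-z_0|=\epsilon d(z_0)$, maximality gives $\phi\le\frac54\phi(z_0)$.
On one third of this circle, $|\Im z|\ge\epsilon d(z_0)/2$. The mean value
inequality yields
\[
\phi(z_0)\le\tfrac23\cdot\tfrac54\,\phi(z_0)+\tfrac13\,q\,(\epsilon d(z_0)/2)^{-q}.
\]
Hence $d(z_0)^q\phi(z_0)\le2q(2/\epsilon)^q$.
\end{proof}

The next lemma is Theorem~35.12 of \citet{Bi95} under Lyapunov's condition. The
case $v=0$ is immediate.

\begin{lemma}\label{lem:mclt}
Let $(N_k)_{k\le n}$ be a triangular array of real martingale differences. If
$\sum_k\E N_k^4\to0$ and $\sum_k\E_{k-1}N_k^2$ converges in $L^1$ to a constant
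$v\ge0$, then $\sum_kN_k\Rightarrow N(0,v)$.
\end{lemma}

The last lemma is the noncommutative little Grothendieck inequality of
\citet{Pi78} and \citet{Ha85}.

\begin{lemma}\label{lem:gt}
Let $\Psi$ be a linear map from the complex $p\times p$ matrices, with the operator
norm, to a Hilbert space. There are matrices $\rho_1,\rho_2\succeq0$ of trace one
such that
$\|\Psi(A)\|^2\le\|\Psi\|^2(\tr\rho_1A^*A+\tr\rho_2AA^*)$ for all $A$.
\end{lemma}

\section{Derivations for the boundary examples}\label{sec:examples}

We prove Proposition~\ref{prop:examples} and check the numbers in
Remark~\ref{rem:repair}. Write $\alpha_j=n^{-1}\tr\Sigma^j$.

\subsection{A common construction}

Let $r=D\mathbf s$, where $\mathbf s$ is uniform on $\{\pm1\}^p$ and $D$ is an
independent random diagonal matrix with $I\preceq\Sigma=\E D^2\preceq4I$. Put
$\zeta=\tr|D^2-\Sigma|$. Only cumulants with paired indices can be nonzero, and
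$\kappa_{iijj}=\operatorname{Cov}(D_{ii}^2,D_{jj}^2)-2\delta_{ij}\Sigma_{ii}^2$.
Hence
\[
\sum|\kappa_{ijkl}|\le J_n:=3\E\zeta^2+Cn .
\]
Thus $|\Gamma_n(A,B)|\le J_n\|A\|\|B\|$, and Condition~\ref{c4} holds if
$J_n=o(n^{3/2})$.

Suppose that $\zeta\le C\Delta_nn$, where $n^{-1/2}\le\Delta_n\downarrow0$. Then
\[
\E(Q(A)^2\mid D)\le(2\tr D^4+\zeta^2)\|A\|^2\le C\Delta_n^2n^2\|A\|^2 .
\]
The $L^q$ norm of a quadratic polynomial in independent signs is at most $q-1$
times its $L^2$ norm \citep{Bo70}. Applied conditionally on $D$, this gives
Condition~\ref{c5}.

For Condition~\ref{c6}, we use the fact that the sample covariance matrix of an
$n\times n$ array of independent signs has norm at most $4+\delta$, except with
probability $O(n^{-L})$ for every $L$; see (1.9a) in \citet{BS04}. Once
Condition~\ref{c6} holds, every polynomial $f$ satisfies
\begin{equation}\label{eq:ES}
\Var L_n(f)\le CJ_n/n .
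\end{equation}
To see this, put $S'=S-x_1x_1^\top$. Then $\tr f(S)-\tr f(S')$ is a polynomial in
the forms $x_1^\top S'^jx_1$. These are bounded by $C\|S'\|^j$ and have conditional
variance at most $CJ_nn^{-2}\|S'\|^{2j}$. Since $\|S'\|\le\|S\|\le Cn$,
Condition~\ref{c6} bounds all moments of $\|S'\|$. The Efron--Stein inequality now
gives \eqref{eq:ES}.

\subsection{Part (a): a skewed radius}

Take $p=n$, $h=h_n$ and $D^2=(1+\xi)I$. Here $\xi$ equals $2/h$ with probability
$h^6/(6n)$, equals $-1/h$ with probability $h^6/(3n)$, and is zero otherwise. Then
$\Sigma=I$, $n\E\xi^2=h^4$, $n\E\xi^3=h^3$ and $J_n=O(nh^4)$. Since $\xi\to0$
uniformly, all six conditions hold, with $\Delta_n=1/h$.

Let $f(x)=(x-2)^3-3(x-2)$ and $\vartheta=u/(1+u)$. Then $bT=\vartheta I$,
$z=2-\vartheta-\vartheta^{-1}$ and $f(z)=-\vartheta^3-\vartheta^{-3}$. Thus
$\oint f\,d\vartheta=\oint f\,d(\vartheta^2)=0$, and the terms involving $\gamma$
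in \eqref{eq:kernels} vanish. The other terms do not depend on $n$. On the other
hand, $\|x_k\|^2$ is distributed as $1+\xi$, so $\E\tr S=n$ and
\begin{align*}
\E\tr S^2&=n\E(1+\xi)^2+n-1,\\
\E\tr S^3&=n\E(1+\xi)^3+3(n-1)\E(1+\xi)^2+(n-1)(n-2)/n .
\end{align*}
The first three moments of $F^{c_n,H_n}$ are $1,2,5$, whence
$\E L_n(f)=h^3+o(1)$. By \eqref{eq:ES}, $\Var L_n(f)=O(h^4)$. This proves (a).

\subsection{Part (b): sparse coordinates}

Take $p=n+1$, $N=n^{0.9}$ and $m=\lfloor n^{0.4}\rfloor$. Split the coordinates
into blocks of sizes $1$, $m$ and $n-m$. The first diagonal entry of $D^2$ is $4$.
With probability $m/N$, one uniformly chosen entry of the second block equals $N$
and the others vanish. Otherwise the whole second block vanishes. The entries of
the third block are equal, and are determined by $\tr D^2=n+4$. Then
\[
\Sigma=\operatorname{diag}(4,1,\dots,1),\qquad \cI=[0,16],\qquad
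\zeta\le CN,\qquad J_n=O(mN)=O(n^{1.3}).
\]
The norm of $S$ is at most the sum of the norms of its three diagonal blocks. The
first block equals $4$. The second is diagonal, with entries distributed as
$(N/n)\operatorname{Bin}(n,1/N)$. Outside an event of probability $O(n^{-L})$, it
has norm at most $2$ by Chernoff's bound, and the third block has norm at most $5$.
Thus all six conditions hold.

Both $Q(I)$ and $Q(\Sigma)$ vanish, and every function of $\Sigma$ is a linear
combination of $I$ and $\Sigma$. By \eqref{eq:cov}, we can take $\omega_n=1$, and
the approximants are bounded for either exponent. Now expand $\E\tr S^4$ according
to the coincidences among the four sample indices. Since $r^\top r$ and
$r^\top\Sigma r$ are constant, the patterns other than $(j,k,j,k)$ with $j\ne k$
contribute
\[
n(\alpha_4+4\alpha_1\alpha_3+2\alpha_2^2+6\alpha_1^2\alpha_2+\alpha_1^4)+O(1)
=p\int x^4dF^{c_n,H_n}+O(1).
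\]
The remaining pattern contributes $(n-1)n^{-3}\E(r^\top r')^4$, and
$\E(r^\top r')^4\ge\sum_i\big(\E(r^{(i)})^4\big)^2\ge mN^2$. Hence
$\E L_n(x^4)\ge(1+o(1))n^{0.2}$, while $\Var L_n(x^4)=O(n^{0.3})$ by
\eqref{eq:ES}. This proves (b).

\subsection{Part (c) and the exponent in the covariance}

At infinity, $bT=-z^{-1}I-z^{-2}(\alpha_1I+\Sigma)+O(z^{-3})$. Cauchy's formula and
\eqref{eq:CS}, which does not use \eqref{eq:small}, show that $\|I\|_\kappa$ and
$\|\Sigma\|_\kappa$ are bounded. Taking residues in \eqref{eq:kernels} gives
\[
\cV_n(x^2,x^2)=\frac4n\E Q(\alpha_1I+\Sigma)^2+4\alpha_2^2 .
\]
Up to an additive constant, $\tr S^2$ equals
\[
\sum_k\Big\{(\tr Z_k)^2+2\tr\big(\alpha_1I+\tfrac{n-1}n\Sigma\big)Z_k\Big\}
+2\sum_{j<k}\tr Z_jZ_k .
\]
The two sums are uncorrelated. By \eqref{eq:fourth}, the first has variance
$4n^{-1}\E Q(\alpha_1I+\Sigma)^2+o(1)$. The second has variance
$2(n-1)n^{-3}\|\cK\|_F^2$, where
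\[
\|\cK\|_F^2=\|\kappa\|_F^2+2n^2\alpha_2^2+2n\alpha_4+4\Gamma_n(\Sigma,\Sigma).
\]
The last two terms are $O(n)$, which proves (c).

For independent signs with $p=n$, we have $Q(I)=0$, $\Gamma_n(I,I)=-2n$ and
$\|\kappa\|_F^2=4n$. Hence $\cV_n(x^2,x^2)=4$ and $\Var\tr S^2\to4$. At
$\vartheta=0$, the form $z^2(1+u)^{-2}du=z^2d\vartheta$ has residue $-4$, whereas
$z^2(1+u)^{-1}du=z^2(1-\vartheta)^{-1}d\vartheta$ has residue $-3$. Replacing
$\bH^{-2}$ by $\bH^{-1}$ in \eqref{eq:V} would therefore give
$4+2\cdot4^2-2\cdot3^2=18$.

\end{document}
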